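# Constant-sample fidelity estimation for dual-rail photonic qubits without ancillas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows built from random interferometers and photon counting have sample-complexity guarantees that grow exponentially with the degree of the observable. These guarantees leave out the fidelity of an $n$-photon state, which has degree $n$. Here, we show that this barrier disappears for dual-rail qubits. Assuming ideal optics and an input with one photon per qubit, the fidelities of any $n$-qubit state with any $T$ pure targets can be estimated to precision $\varepsilon$ from $O(\varepsilon^{-2}\log 2T)$ copies, independently of $n$. The measurements use no ancilla photons, extra modes or feed-forward, and do not depend on the targets. They also achieve full tomography with $O(8^n/\varepsilon^2)$ copies, which is optimal among all single-copy measurements. The classical post-processing takes exponential time. The proof determines the limiting second and third moments of a Haar-random interferometer on the dual-rail subspace, for typical outcomes. Exponential lower bounds show that both the encoding and interference among many qubits are needed.

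## I. Introduction

A basic test of a quantum device is to compare the state it prepares with the state it was meant to prepare. Building on shadow tomography [1], Huang, Kueng and Preskill [2] showed that a constant number of random Clifford measurements suffices to estimate the fidelity with any pure state. The target can even be chosen after the data are taken.

This method is hard to carry over to photonics. Photonic computers commonly store a qubit as one photon in two modes, the *dual-rail* encoding [3, 4]. Entangling gates on such qubits are probabilistic in linear optics, and even a Bell measurement succeeds with probability at most $1/2$ without ancilla photons [5]. Single-qubit measurements are easy, but they require exponentially many copies when chosen in advance [6, 7]. Adaptive single-qubit measurements can certify any pure state, at the price of feed-forward and prior knowledge of the target [6].

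Interferometers followed by photon detection offer another route to tomography [8, 9]. Thomas, Chabaud and Emeriau [10] turned it into a classical shadow protocol and proved a variance bound $O(\|O\|_\infty^2m^{3d})$ for observables of degree $d$ on $m$ modes. They observed that this covers low-weight Pauli operators on dual-rail qubits, and compared their degree condition with the locality condition of Pauli shadows. Later work gave a closed form for the inverse channel, with state-averaged variances [11], and a sharper bound for one-body observables [12]. For fermions, overlaps with Slater determinants can be estimated with polynomially many copies [13].

The variance of a fidelity estimator is a third moment of Boson Sampling probabilities. Second moments were recently computed when the number of modes is linear in the number of photons [14, 15]. The known results on third moments concern the dilute limit, where they grow exponentially [16, 17].

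Here, we show that on dual-rail qubits the measurement of Ref. [10] matches global Clifford shadows for fidelity estimation, up to a constant factor. With $n$ photons in exactly $2n$ modes, the normalized third moment at typical outcomes is at most $81/4+o(1)$ for every encoded state. We use this to build an unbiased estimator of constant variance. To our knowledge, no subexponential guarantee for arbitrary inputs and targets was known for target-independent linear optics without ancilla photons.

## II. Dual-rail classical shadows

**Background.** Let $\mathcal H_m^n$ be the space of $n$ photons in $m$ modes, with Fock basis indexed by $\Phi_m^n$, and let $\varphi(U)$ be the action of $U\in\mathrm U(m)$. We take $m=2n$ and write $D_n=|\Phi_{2n}^n|$. The dual-rail subspace $\mathcal C_n\simeq(\mathbb C^2)^{\otimes n}$ consists of the states with one photon in each of the $n$ pairs of modes. Unless stated otherwise, states and observables are supported on $\mathcal C_n$. Photons are indistinguishable, and the optics and photon-number-resolving detectors are ideal.

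The measurement of Ref. [10] applies a Haar-random $U$ and records the photon numbers $\boldsymbol s$. With $\Pi$ the projector onto $\mathcal C_n$, define

$$
|U,\boldsymbol s\rangle=\sqrt{D_n}\,\Pi\,\varphi(U)^\dagger|\boldsymbol s\rangle,\qquad
p_X=\langle U,\boldsymbol s|X|U,\boldsymbol s\rangle,\qquad
M_r(\boldsymbol s)=\mathbb E_U\,|U,\boldsymbol s\rangle\langle U,\boldsymbol s|^{\otimes r}.
$$

Given $U$, the outcome $\boldsymbol s$ has probability $p_\rho/D_n$.

We call $\boldsymbol s$ *typical* if the four numbers

$$
\tfrac1n\#\{i:s_i=1\},\qquad \tfrac1n\#\{i:s_i=2\},\qquad \tfrac1n\sum_i s_i^2,\qquad \tfrac1n\sum_i s_i^3
$$

lie within $n^{-1/5}$ of $4/9$, $4/27$, $2$ and $11/2$, respectively. Let $G_n$ be the set of typical outcomes. It contains a fraction $1-o(1)$ of all outcomes (Appendix A). For the finitely many $n$ for which it may be empty, we put $G_n=\Phi_{2n}^n$.

**Protocol.** Let $F_l$ be the operator on two copies that swaps a set of $l$ qubits, averaged over all such sets. Writing $X_S$ for the partial trace of $X$ onto the qubits in $S$, we have

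$$
f_l(\rho,O):=\operatorname{tr}[F_l(\rho\otimes O)]=\mathbb E_{|S|=l}\operatorname{tr}(\rho_SO_S).
$$

The quantity to be estimated is $f_n=\operatorname{tr}(\rho O)$. Appendix B gives real coefficients such that $M_2(\boldsymbol s)=\sum_l c_l(\boldsymbol s)F_l$. Define a lower-triangular matrix $L$ by $L_{00}=1$ and

$$
L_{kl}=\frac1{D_k}\sum_{\boldsymbol s\in G_k}c_l(\boldsymbol s),\qquad k\ge1,\quad 0\le l\le k. \tag{1}
$$

This matrix is invertible. Put $\omega_k=(L^{-1})_{nk}$ for $0\le k\le n$. Each copy of $\rho$ is processed as follows.

1. Draw $k$ with probability $|\omega_k|/\|\omega\|_1$, and draw a uniformly random set $S$ of $k$ qubits.
2. Send these qubits through a Haar-random interferometer $U$ on their own $2k$ modes, and count photons. Discard the other qubits.
3. Form the snapshot

$$
\hat\rho=\|\omega\|_1\operatorname{sgn}(\omega_k)\,\mathbf 1[\boldsymbol s\in G_k]\;|U,\boldsymbol s\rangle\langle U,\boldsymbol s|\otimes\mathbb I_{S^c}. \tag{2}
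$$

For $k=0$ nothing is measured, and $\hat\rho=\|\omega\|_1\operatorname{sgn}(\omega_0)\mathbb I$. Copies with atypical outcomes count towards the sample complexity.

**Sample complexity.** Our main result bounds the variance with no dependence on the degree or on the number of qubits.

**Theorem 1 (Sample complexity of dual-rail shadows).** *There is a universal constant $C$ such that, for every $n$, every state $\rho$ on $\mathcal C_n$ and every observable $O$ on $\mathcal C_n$,*

$$
\mathbb E\,\hat\rho=\rho,\qquad \mathbb E\,[\operatorname{tr}(O\hat\rho)]^2\le C\|O\|_1^2 .
$$

*Hence $O(\varepsilon^{-2}\log(2T/\delta))$ copies suffice to estimate the fidelities of $\rho$ with any $T$ pure states of $\mathcal C_n$ to within $\varepsilon$, with probability at least $1-\delta$.*

This is the scaling that global Clifford shadows achieve for fidelities [2]. The random subsets serve only to remove a bias that vanishes with $n$. Data from the unmodified protocol of Ref. [10] can also be used, through a difference of two cross-entropy scores.

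**Theorem 2 (Fidelity from the unmodified protocol).** *Measure a state $\rho$ on $\mathcal C_n$ with a Haar-random interferometer on all $2n$ modes. For a pure target $\psi$ on $\mathcal C_n$, set*

$$
\hat f=\tfrac43\,\mathbf 1[\boldsymbol s\in G_n]\,(p_\psi-p_{\tilde\psi}),\qquad
\tilde\psi=\frac1n\sum_{i=1}^n\frac{\mathbb I_i}{2}\otimes\operatorname{tr}_i\psi .
$$

*Then $\mathbb E\hat f=\operatorname{tr}(\rho\psi)+o(1)$ and $\mathbb E\hat f^2\le72+o(1)$ as $n\to\infty$, uniformly in $\rho$ and $\psi$.*

Both theorems follow from a description of the moments. Let $J=\frac34\sum_{l=0}^n2^{-l}F_l$. We write $J_{ab}$ for its action on copies $a$ and $b$, and $V_\sigma$ for the permutation of whole copies by $\sigma$.

**Theorem 3 (Moments on the dual-rail subspace).** *As $n\to\infty$, uniformly over $\boldsymbol s\in G_n$,*

$$
\sum_{l=0}^n\Big|c_l(\boldsymbol s)-\tfrac34\big(2^{-l}+2^{l-n}\big)\Big|\to0,\qquad
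\Big\|M_3(\boldsymbol s)-\sum_{\sigma\in\mathfrak S_3}V_\sigma J_{12}J_{13}J_{23}\Big\|_\infty\to0 .
$$

*In particular, $\|M_3(\boldsymbol s)\|_\infty\to81/4$.*

The proof exchanges the average over $\mathrm U(2n)$ for an integral over $2\times2$ or $3\times3$ matrices. The main work is to locate the global maxima of the integrand.

**Lower bounds.** Three features of the setting matter: the encoding, the size of the interferometer and the photon density.

**Theorem 4 (Limits of the protocol).** *In (a) and (b), the task is to estimate the fidelity with a pure target, revealed after the measurements, to within $1/3$ with probability $2/3$.*

*(a) If the input and target may be arbitrary states of $\mathcal H_{2n}^n$, then Haar-random interferometers on $2n$ modes with photon counting need $e^{\Omega(n)}$ copies, whatever the post-processing.*

*(b) Suppose that each copy of an $n$-qubit state is measured by a nonadaptively chosen POVM whose effects are products across a partition of the qubits into at least $b$ blocks. The partition may change from copy to copy. Then at least $\frac13(9/8)^{b-1}$ copies are needed.*

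*(c) Pad a computational basis state $|\boldsymbol s'\rangle$ of $\mathcal C_n$ with vacuum to $m=10n$ modes. For large $n$ and every outcome $\boldsymbol s$,*

$$
|\Phi_m^n|^3\;\mathbb E_U|\langle\boldsymbol s|\varphi(U)|\boldsymbol s'\rangle|^6\ge e^{n/50}.
$$

By (b), a nonadaptive protocol of constant sample complexity must sometimes interfere $\Omega(n)$ qubits together. By (c), the third-moment bound does not hold throughout the regime $m=\Theta(n)$.

**Time complexity.** The vector $|U,\boldsymbol s\rangle$ has $2^n$ entries, each proportional to a permanent of order $n$. For a target given as a state vector, both estimators can therefore be evaluated in time $4^n\operatorname{poly}(n)$ per snapshot. This is polynomial in the length of that description, but exponential in $n$.

## III. Applications

**Application 1: Resource states.** Theorem 1 applies to GHZ states, graph states and any other dual-rail output of a photonic computer. There are $2^{O(n^2)}$ stabilizer states, so one shadow of size $O(n^2/\varepsilon^2)$ estimates the fidelities with all of them.

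**Application 2: Optimal tomography.** A state on $\mathcal C_n$ of rank at most $R$ can be learned to trace-norm error $\varepsilon$, with probability at least $2/3$, from

$$
N=O(R^2\,2^n/\varepsilon^2)
$$

snapshots. This follows from a standard net argument. Take a $1/4$-net of the unit sphere of $\mathcal C_n$ with at most $9^{2^{n+1}}$ points, and estimate all the corresponding fidelities to within $\eta$. Output any state $\sigma$ of rank at most $R$ that agrees with these estimates to within $\eta$. The state $\rho$ itself qualifies. Then $\|\rho-\sigma\|_\infty\le4\eta$, so $\|\rho-\sigma\|_1\le8R\eta$, and we take $\eta=\varepsilon/(8R)$.

This matches the lower bound for arbitrary nonadaptive single-copy measurements [18]. At full rank it gives $O(8^n/\varepsilon^2)$, which is optimal even among adaptive single-copy measurements [19]. Single-qubit measurements need $\Omega(10^n/(\sqrt n\,\varepsilon^2))$ copies [20]. Passive interference thus recovers the whole advantage of entangled single-copy measurements for this task.

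**Application 3: Boson Sampling statistics.** The usual input of $n$ single photons in $2n$ modes is a product state of $\mathcal C_n$. By Theorem 3, its normalized output probability at a typical outcome has second moment $3+o(1)$ and third moment $81/4+o(1)$. The second moment belongs to the setting of Refs. [14, 15]. The third shows that the single-shot cross-entropy score, restricted to typical outcomes, has bounded variance.

## IV. Discussion

On dual-rail qubits, random interferometers and photon counting estimate fidelities from a constant number of copies and perform sample-optimal single-copy tomography. They do so with only $4n^2$ interferometer parameters, and without forming an approximate 2-design.

Several questions remain. The constant in Theorem 1 is not explicit, and we give no rate for the bias in Theorem 2. Clifford shadows control the variance by the Hilbert–Schmidt norm, which is stronger than our trace-norm bound for observables of high rank. We do not know whether that stronger bound holds here.

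We have also not treated leakage out of the dual-rail subspace, partial distinguishability or loss. Finally, it would be useful to find structured interferometers that keep the sample complexity while allowing fast post-processing for stabilizer targets.

## References

[1] S. Aaronson, *Shadow tomography of quantum states*, STOC (2018).

[2] H.-Y. Huang, R. Kueng and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[3] E. Knill, R. Laflamme and G. J. Milburn, Nature **409**, 46 (2001).

[4] S. Bartolucci et al., Nat. Commun. **14**, 912 (2023).

[5] J. Calsamiglia and N. Lütkenhaus, Appl. Phys. B **72**, 67 (2001).

[6] M. Gupta, W. He and R. O'Donnell, arXiv:2506.11355.

[7] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, arXiv:2609.35547.

[8] J. Titchener et al., arXiv:1704.03595.

[9] L. Banchi, W. S. Kolthammer and M. S. Kim, Phys. Rev. Lett. **121**, 250402 (2018).

[10] H. Thomas, U. Chabaud and P.-E. Emeriau, *Learning photonic quantum states*, arXiv:2510.07240.

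[11] A. Baumann, Z. Kis, J. Koltai and G. Vattay, arXiv:2612.03989.

[12] S. Senge, arXiv:2612.01141, Sec. 10.30.40.

[13] M. West, M. Cerezo and M. Larocca, arXiv:2606.27254.

[14] H. Mhiri, H. Thomas, L. Monbroussou, U. Chabaud, Z. Holmes and E. Kashefi, arXiv:2604.14323.

[15] Z. Kolarovszki, Á. Kaposi, Z. Zimborás and M. Oszmaniec, arXiv:2604.15258.

[16] S. Nezami, arXiv:2104.06423.

[17] P. Facchi, A. Mariano, G. Parisi, S. Pascazio and A. Scardicchio, arXiv:2610.27872.

[18] A. Lowe and A. Nayak, arXiv:2207.14438.

[19] S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS (2023).

[20] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu, arXiv:2507.22001.

[21] R. Howe, *Perspectives on invariant theory*, Israel Math. Conf. Proc. **8**, 1 (1995).

[22] B. Collins, Probab. Theory Relat. Fields **133**, 315 (2005).

[23] R. B. Bapat and V. S. Sunder, Linear Algebra Appl. **76**, 153 (1986).

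[24] W. Beckner, Ann. Math. **138**, 213 (1993).

[25] M. R. Zirnbauer, J. Phys. A **29**, 7113 (1996).

[26] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019), Ch. 5.

# Appendix

**Table of contents**

- A. Background
- B. A closed form for the moments
- C. Asymptotics of the moments
- D. Estimating expectation values
- E. Lower bounds

## Appendix A: Background

### 1. Notation and typical outcomes

Operator norms $\|\cdot\|_p$ are Schatten norms, and logarithms are natural. All $o(1)$ terms are uniform over $\boldsymbol s\in G_n$.

A uniform element of $\Phi_{2n}^n$ has the law of $2n$ independent geometric variables with $\Pr(k)=\frac23\,3^{-k}$, conditioned on having sum $n$. The conditioning event has probability $D_n(4/27)^n=\Theta(n^{-1/2})$. In particular, $D_n\le(27/4)^n$.

Before conditioning, the four statistics that define $G_n$ have means $4/9$, $4/27$, $2$ and $11/2$, and variances $O(1/n)$. Chebyshev's inequality gives $|G_n|/D_n=1-O(n^{-1/10})$.

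### 2. Results from the literature

**Howe duality [21].** For $m\ge r$, the Fock space over $\mathbb C^m\otimes\mathbb C^r$ decomposes as $\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal W_\lambda$. The sum runs over partitions with at most $r$ rows, and $\mathcal V_\lambda$ and $\mathcal W_\lambda$ are the Schur modules of shape $\lambda$ over $\mathbb C^m$ and $\mathbb C^r$.

**Truncated unitaries [22].** For $m\ge2r$, the top-left $r\times r$ block $Z$ of a Haar-random element of $\mathrm U(m)$ has density

$$
\pi^{-r^2}\prod_{j=1}^r\frac{(m-j)!}{(m-r-j)!}\;\det(\mathbb I-Z^\dagger Z)^{m-2r} \tag{A1}
$$

on $\|Z\|_\infty\le1$. For fixed $r$, the prefactor is asymptotic to $(m/\pi)^{r^2}$.

**Schur power matrices [23].** If $A$ is a positive semidefinite $3\times3$ matrix, the largest eigenvalue of $\big(\prod_aA_{\sigma(a)\sigma'(a)}\big)_{\sigma,\sigma'\in\mathfrak S_3}$ is $\operatorname{Per}A$. Consequently, $\sum_\sigma\prod_aA_{\sigma(a)a}\,\sigma$ has norm at most $\operatorname{Per}A$ in every unitary representation of $\mathfrak S_3$.

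**Sobolev inequality on the circle [24].** For $p\ge2$ and the uniform probability measure, $\|g\|_{L^p}^2\le\|g\|_{L^2}^2+(p-2)\|g'\|_{L^2}^2$. We only use the case

$$
\|u+v\cos\theta\|_{L^p}^2\le u^2+\tfrac{p-1}{2}v^2,\qquad u,v\in\mathbb R. \tag{A2}
$$

## Appendix B: A closed form for the moments

View $r$ copies of an $m$-mode system as one system with modes $(i,a)$, where $a$ labels the copy. For an $r\times r$ matrix $Z$, let $\Gamma(Z)$ be the second quantization of $\mathbb I_m\otimes Z$. The next identity is a version of the colour–flavour transformation [25]. Related dualities are used for moments of permanents in Refs. [14, 16].

**Lemma 1.** *Let $m\ge r$, and let $Z$ be the top-left $r\times r$ block of a Haar-random element of $\mathrm U(m)$. For $\xi,\eta\in(\mathcal H_m^n)^{\otimes r}$,*

$$
\mathbb E_U|\langle\xi|\varphi(U)^{\otimes r}|\eta\rangle|^2
=\mathbb E_Z\Big[\overline{\langle\xi|\Gamma(Z)|\xi\rangle}\,\langle\eta|\Gamma(Z)|\eta\rangle\Big].
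$$

*Proof.* Let $X_\lambda$ and $Y_\lambda$ be the reduced operators on $\mathcal W_\lambda$ of the $\lambda$-components of $\xi$ and $\eta$. By Schur's lemma, the left side equals

$$
\sum_\lambda\frac{\operatorname{tr}(X_\lambda Y_\lambda)}{\dim\mathcal V_\lambda}. \tag{B1}
$$

On the right, $\langle\xi|\Gamma(Z)|\xi\rangle=\sum_\lambda\operatorname{tr}[X_\lambda\pi_\lambda(Z)]$, where $\pi_\lambda$ is the Schur functor. The inclusion $\mathbb C^r\subset\mathbb C^m$ embeds $\mathcal W_\lambda$ in $\mathcal V_\lambda$. By functoriality, $\pi_\lambda(Z)$ is the compression of $\pi_\lambda(U)$ to this subspace when $Z$ is the block of $U$. Schur orthogonality on $\mathrm U(m)$ then gives (B1) again. ∎

We apply the lemma with $m=2n$, $\xi=|\boldsymbol s\rangle^{\otimes r}$ and $\eta\in\mathcal C_n^{\otimes r}$. The operator $\Gamma(Z)$ factorizes over the mode index $i$. Therefore

$$
\chi_{\boldsymbol s}(Z):=\langle\xi|\Gamma(Z)|\xi\rangle=\prod_iP_{s_i}(Z),\qquad
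P_k(Z)=\mathbb E_w\prod_{a=1}^r\big(\bar w_a(Zw)_a\big)^k, \tag{B2}
$$

where the $w_a$ are independent uniform phases. Indeed, $P_k$ is the coefficient of $(w_1\cdots w_r)^k$ in $\prod_a(Zw)_a^k$. In particular, $P_1=\operatorname{Per}$.

The subspace $\mathcal C_n^{\otimes r}$ factorizes over the $n$ pairs of modes. The compression of $\Gamma(Z)$ to it is $K(Z)^{\otimes n}$, where

$$
K(Z)=\sum_{\sigma\in\mathfrak S_r}\prod_aZ_{\sigma(a)a}\;\sigma
$$

and $\sigma$ permutes the factors of $(\mathbb C^2)^{\otimes r}$. Since $\eta$ is arbitrary,

$$
M_r(\boldsymbol s)=D_n^r\;\mathbb E_Z\big[\overline{\chi_{\boldsymbol s}(Z)}\,K(Z)^{\otimes n}\big]. \tag{B3}
$$

For $r=2$, expanding the tensor power gives $M_2(\boldsymbol s)=\sum_lc_l(\boldsymbol s)F_l$ with

$$
c_l(\boldsymbol s)=D_n^2\binom nl\,\mathbb E_Z\big[\overline{\chi_{\boldsymbol s}(Z)}\,(Z_{11}Z_{22})^{n-l}(Z_{12}Z_{21})^l\big]. \tag{B4}
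$$

Conjugating $Z$ shows that $c_l$ is real. Exchanging the rows of $Z$ shows that $c_l=c_{n-l}$.

## Appendix C: Asymptotics of the moments

This appendix proves Theorem 3 by Laplace's method. Let $r\in\{2,3\}$. For $0<\|Z\|_\infty\le1$, define $y$, $W$, $B$ and $t\ge0$ by

$$
Z=\sqrt y\,W,\qquad B=W^\dagger W,\qquad\operatorname{tr}B=r,\qquad\|B-\mathbb I\|_2^2=r(r-1)t^2 .
$$

Then $t\le1$, and $t=0$ exactly when $W$ is unitary. For $r=3$ we will use $\sum_{a<b}|B_{ab}|^2\le3t^2$.

### 1. Bounds on the integrand

For $r=3$, the three factors in the integrand are controlled by

$$
\begin{aligned}
\Delta(t)&=\big(1+\tfrac23t^2\big)^3\left(\frac{26-6t^2+\max\{0,\,1-3t^2-2t^3\}}{27}\right)^2,\\
\kappa(t)&=1+\max\big\{\tfrac2{13}t^2,\ \tfrac13t^3\big\},\\
\mu(t)&=\big(1+2t^2+\tfrac49t^3\big)^{4/27}\,(1+4t^2)^{7/36}.
\end{aligned}
$$

**Lemma 2 (The density).** *The quantity $(27y/4)^r\det(\mathbb I-Z^\dagger Z)^2$ is at most $(1+t^2/3)^{-2}(1-t^2/9)^{-2}$ for $r=2$, and at most $1/\Delta(t)$ for $r=3$.*

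*Proof.* Put $E=(2\mathbb I+B)/3$ and $\vartheta=\operatorname{tr}(EB)/r$. The matrix $E(\mathbb I-yB)$ is positive semidefinite, so the AM–GM inequality gives

$$
\det E\,\det(\mathbb I-yB)\le(1-y\vartheta)^r.
$$

Since $y(1-y\vartheta)^2\le4/(27\vartheta)$, the quantity in the lemma is at most $\vartheta^{-r}(\det E)^{-2}$.

For $r=2$, we have $\vartheta=1+t^2/3$ and $\det E=1-t^2/9$. For $r=3$, we have $\vartheta=1+\frac23t^2$ and $27\det E=26-6t^2+\det B$. The eigenvalues of $B-\mathbb I$ have sum zero and sum of squares $6t^2$, so their product is at least $-2t^3$. Hence $\det B\ge\max\{0,1-3t^2-2t^3\}$. ∎

**Lemma 3 (The qubit factor).** *For $r=3$, $\ |\operatorname{Per}W|\le\|K(W)\|_\infty\le\kappa(t)$.*

*Proof.* The permanent is the eigenvalue of $K(W)$ on the symmetric subspace, which gives the first inequality.

The map $\Gamma$ is multiplicative and preserves adjoints. The polar decomposition of $W$ and the Cauchy–Schwarz inequality therefore give

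$$
\|K(W)\|_\infty^2\le\|K(|W|)\|_\infty\,\|K(|W^\dagger|)\|_\infty .
$$

By Ref. [23], it suffices to prove $\operatorname{Per}A\le\kappa(t)$ for $A\succeq0$ with $\operatorname{tr}A^2=3$ and $\|A^2-\mathbb I\|_2^2=6t^2$.

Order the diagonal entries of $A$ as $d_1\ge d_2\ge d_3$, and put

$$
d^3=d_1d_2d_3,\qquad \Sigma=d_1|A_{23}|^2+d_2|A_{13}|^2+d_3|A_{12}|^2,\qquad\tau=\operatorname{Re}(A_{12}A_{23}A_{31}).
$$

Then $\operatorname{Per}A=d^3+\Sigma+2\tau$ and $\det A=d^3-\Sigma+2\tau\ge0$. Also,

$$
d^3+\Sigma\le d_1\Big(d_2d_3+\sum_{a<b}|A_{ab}|^2\Big)\le\tfrac12d_1(3-d_1^2)\le1 .
$$

Thus

$$
\operatorname{Per}A\le\min\{1+2\tau,\ 2d^3+4\tau\}. \tag{C1}
$$

We may assume that $\tau=x^3$ with $x>0$. Positivity of $A$ gives $x\le d$. Put $v=2d+x$, so that $x\le v/3$. For distinct $a,b,c$,

$$
|(A^2)_{ab}|^2=(d_a+d_b)^2|A_{ab}|^2+2(d_a+d_b)\tau+|A_{ac}A_{cb}|^2 .
$$

Sum over the three pairs and apply AM–GM to each of the three resulting sums. This gives $3t^2\ge12d^2x^2+12dx^3+3x^4$, that is, $t\ge xv$.

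If $v^3\ge6$, then $2\tau\le t^3/3$. If $x\le v^2/13$, then $2\tau\le2t^2/13$. In both cases the first bound in (C1) proves the lemma.

In the remaining case, $v^3<6$ and $v^2/13\le x\le v/3$. By the second bound in (C1), it suffices to show that

$$
g(x):=\tfrac14(v-x)^3+\big(4-\tfrac13v^3\big)x^3\le1 .
$$

The function $g$ is convex on this interval, so we check the endpoints. At the right endpoint, $g(v/3)=1-(1-v^3/9)^2\le1$. At the left endpoint, both terms of $g(v^2/13)$ increase with $v$ for $v^3\le6$. At $v^3=6$ they are less than $0.955$ and $0.033$, so their sum is less than $1$. ∎

**Lemma 4 (The outcome factor).** *For $\boldsymbol s\in G_n$, uniformly in $W$,*

$$
|\chi_{\boldsymbol s}(W)|^{1/n}\le o(1)+|\operatorname{Per}W|^{4/9}\times
\begin{cases}e^{t^2/4},&r=2,\\ \mu(t),&r=3.\end{cases}
$$

*Proof.* The modes with $s_i=1$ contribute $|\operatorname{Per}W|^{(4/9+o(1))n}$. For the others, (B2) and AM–GM give

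$$
|P_k(W)|\le\mathbb E\,Q^{rk/2},\qquad Q=w^\dagger Bw/r.
$$

For $r=2$, we have $Q=1+|B_{12}|\cos\theta$ with $|B_{12}|\le t$. For $k\ge2$, (A2) gives $|P_k|\le e^{k(k-1)t^2/4}$. The claim follows from $\sum_is_i(s_i-1)=(1+o(1))n$.

Now let $r=3$. For $k=2$, direct expansion gives

$$
\mathbb E\,Q^3=1+\tfrac23\sum_{a<b}|B_{ab}|^2+\tfrac49\operatorname{Re}(B_{12}B_{23}B_{31})\le1+2t^2+\tfrac49t^3 .
$$

There are $(4/27+o(1))n$ such modes.

For $k\ge3$, put $p=3k/2$, and label the copies so that $B_{12}$ has the largest modulus among the off-diagonal entries. Given $w_1$ and $w_2$,

$$
Q=1+\tfrac23\operatorname{Re}(B_{12}\bar w_1w_2)+\tfrac23|\zeta|\cos\theta,\qquad \zeta=B_{13}\bar w_1+B_{23}\bar w_2,
$$

with $\theta$ uniform. Apply (A2) in $\theta$, then the triangle inequality in $L^{p/2}$, then (A2) to each of the two terms. Since $p/2\ge2$, we obtain

$$
\begin{aligned}
\|Q\|_{L^p}^2
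&\le1+\tfrac29(p-1)\Big(|B_{12}|^2+\tfrac12\sqrt{p+2}\,\big(|B_{13}|^2+|B_{23}|^2\big)\Big)\\
&\le1+\tfrac29(p-1)\big(1+\sqrt{p+2}\big)t^2 .
\end{aligned}
$$

Using $\sqrt{p+2}\le(p+11)/6$, this becomes

$$
|P_k|\le(1+\gamma_kt^2)^{3k/4},\qquad\gamma_k=\frac{9k^2+96k-68}{108}.
$$

Over the modes with $s_i\ge3$, the sums of $s_i/n$, $s_i^2/n$ and $s_i^3/n$ tend to $7/27$, $26/27$ and $209/54$. The mean of $\gamma_{s_i}$ with weights $s_i$ therefore tends to $5921/1512<4$. By Jensen's inequality, these modes contribute at most $(1+4t^2)^{(7/36+o(1))n}$.

All the bases are bounded and all the limiting exponents are positive, so the error is uniform in $W$. ∎

The next lemma says that the density outweighs the other two factors.

**Lemma 5.** *For $0<t\le1$, $\ \kappa(t)^{13/9}\mu(t)<\Delta(t)$.*

*Proof.* First let $t\le1/2$. The function $(x-\log(1+x))/x^2$ decreases on $(-1,\infty)$. Evaluating it at the appropriate endpoint of each range gives

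$$
\begin{aligned}
3\log\big(1+\tfrac23t^2\big)&\ge2t^2-\tfrac23t^4,\\
2\log\big(1-\tfrac13t^2-\tfrac2{27}t^3\big)&\ge-\tfrac23t^2-\tfrac4{27}t^3-\tfrac3{20}t^4,\\
\log\big(1+2t^2+\tfrac49t^3\big)&\le2t^2-\tfrac32t^4+\tfrac49t^3,\\
\log(1+4t^2)&\le4t^2-\tfrac{49}{10}t^4 .
\end{aligned}
$$

The second line uses $\frac13t^2+\frac2{27}t^3\le\frac{10}{27}t^2\le\frac5{54}$. In the third, we first bound the left side by $\log(1+2t^2)+\frac49t^3$. Combining the four lines,

$$
\log\frac{\Delta(t)}{\mu(t)}\ge t^2q(t),\qquad q(t)=\frac7{27}-\frac{52}{243}t+\frac{43}{120}t^2 .
$$

The minimum of $q$ exceeds $0.227>2/9$. The function $q(t)-\frac{13}{27}t$ decreases on $[0,1/2]$ and exceeds $0.001$ at $t=1/2$. Hence

$$
t^2q(t)>\max\big\{\tfrac29t^2,\tfrac{13}{27}t^3\big\}\ge\tfrac{13}9\log\kappa(t).
$$

Now let $u=t^2\in[1/4,1]$. Here $\kappa=1+u^{3/2}/3$, and convexity gives $u^{3/2}\le(7u-1)/6$. Therefore

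$$
\begin{aligned}
\log\mu&\le\tfrac4{27}\log\frac{25+68u}{27}+\tfrac7{36}\log(1+4u)\\
&\le\min\{0.044+0.629u,\ 0.233+0.264u\}.
\end{aligned}
$$

The two lines in the minimum are the tangents to the preceding concave function at $u=1/4$ and $u=1$, rounded upwards. On the other side,

$$
\Lambda(u):=\log\frac{\Delta}{\kappa^{13/9}}
=3\log\big(1+\tfrac23u\big)+2\log\frac{26-6u}{27}-\tfrac{13}9\log\big(1+\tfrac13u^{3/2}\big)
$$

is concave. Indeed, the last logarithm has $u$-derivative $3t/(6+2t^3)$, which increases for $t\le1$. It is thus enough to compare the endpoints of $[1/4,1/2]$ and $[1/2,1]$:

| $u$ | $\Lambda(u)$ | $0.044+0.629u$ | $0.233+0.264u$ |
|---|---|---|---|
| $1/4$ | $>0.209$ | $<0.202$ | |
| $1/2$ | $>0.381$ | $<0.359$ | $0.365$ |
| $1$ | $>0.516$ | | $0.497$ |

This proves the lemma. ∎

### 2. Proof of Theorem 3

For $r=3$, we measure $K(Z)^{\otimes n}$ in operator norm. For $r=2$, we use the $\ell^1$ norm of its coefficients in the $F_l$. That norm equals $(|Z_{11}Z_{22}|+|Z_{12}Z_{21}|)^n$, which is at most $y^n$.

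*Localization.* Insert (A1) into (B3). By Lemmas 3 and 4, the integrand has norm at most $O(n^{r^2})\,(\mathcal R(Z)+o(1))^n$, where

$$
\mathcal R(Z)=\Big(\frac{27y}4\Big)^r\det(\mathbb I-Z^\dagger Z)^2\,|\operatorname{Per}W|^{4/9}\times
\begin{cases}e^{t^2/4},&r=2,\\ \kappa(t)\mu(t),&r=3.\end{cases}
$$

With $\mathcal R(0)=0$, this function is continuous on the compact set $\|Z\|_\infty\le1$.

If $t>0$, then $\mathcal R<1$. For $r=3$, this follows from Lemmas 2, 3 and 5. For $r=2$, it follows from Lemma 2, the bound $|\operatorname{Per}W|\le1$, and

$$
2\log(1+u/3)+2\log(1-u/9)>u/4\qquad(0<u\le1).
$$

The last inequality holds by concavity, because $2\log(32/27)>1/4$.

If $t=0$, then $\mathcal R\le1$, with equality only for $y=1/3$ and $|\operatorname{Per}W|=1$. In that case the unitary $W$ maps $|1,\dots,1\rangle$ to a multiple of itself. Unique factorization of the polynomial $w_1\cdots w_r$ forces $W$ to be a permutation matrix with phases.

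For a small fixed $\eta>0$, let $\mathcal N$ be the set of matrices

$$
Z=\operatorname{diag}\big(\sqrt{y_a}\,e^{i\theta_a}\big)(\mathbb I+h),\qquad |y_a-\tfrac13|<\eta,\quad h_{aa}=0,\quad\|h\|_2<\eta .
$$

By compactness, the region outside the $r!$ row permutations of $\mathcal N$ contributes $e^{-\Omega(n)}$. A row permutation preserves the density and $\chi_{\boldsymbol s}$, and it multiplies $K(Z)^{\otimes n}$ by $V_\sigma$. For $r=2$, it reverses the list of coefficients. It remains to show that $\mathcal N$ contributes $\prod_{a<b}J_{ab}+o(1)$.

*Local expansion.* On $\mathcal N$, homogeneity in each row gives

$$
\overline{\chi_{\boldsymbol s}(Z)}\,K(Z)^{\otimes n}=\Big(\prod_ay_a^n\Big)\,\overline{\chi_{\boldsymbol s}(\mathbb I+h)}\,K(\mathbb I+h)^{\otimes n}.
$$

Write $\phi(h)=\sum_{a<b}h_{ab}h_{ba}$. We expand the three factors in turn.

First, $\det(\mathbb I-ZZ^\dagger)=\prod_a(1-y_a)\cdot\Omega$, where

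$$
\Omega=\det\!\Big(\mathbb I-\operatorname{diag}\big(\tfrac{y_a}{1-y_a}\big)(h+h^\dagger+hh^\dagger)\Big).
$$

Since $h$ has zero diagonal and $y_a/(1-y_a)$ is close to $1/2$,

$$
2\log\Omega=-\tfrac32\|h\|_2^2-\operatorname{Re}\phi(h)+O\Big(\big(\max_a|y_a-\tfrac13|+\|h\|_2\big)\|h\|_2^2\Big). \tag{C2}
$$

Second, (B2) gives $|P_k(\mathbb I+h)|\le e^{rk\|h\|_2}$ for every $h$. Cauchy's estimates then give

$$
P_k(\mathbb I+h)=1+k^2\phi(h)+O(k^3\|h\|_2^3)\qquad\text{when }k\|h\|_2\le1. \tag{C3}
$$

Using (C3) in this range and the exponential bound outside it, we have for every $k$

$$
\log|P_k(\mathbb I+h)|\le k^2\operatorname{Re}\phi(h)+O(k^3\|h\|_2^3).
$$

Summing over the modes of a typical outcome,

$$
\log|\chi_{\boldsymbol s}(\mathbb I+h)|\le(2+o(1))\,n\operatorname{Re}\phi(h)+O(n\|h\|_2^3). \tag{C4}
$$

Third, with $(ab)$ denoting a transposition,

$$
K(\mathbb I+h)=\mathbb I+\sum_{a<b}h_{ab}h_{ba}\,(ab)+O(\|h\|_2^3). \tag{C5}
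$$

Substitute $h=x/\sqrt n$ and put $z_{ab}=x_{ab}x_{ba}$. Note that $\sum_{a<b}|z_{ab}|\le\frac12\|x\|_2^2$. For small $\eta$ and large $n$, (C2), (C4) and (C5) show that

$$
\Omega^{2n-2r}\,\overline{\chi_{\boldsymbol s}(\mathbb I+h)}\,K(\mathbb I+h)^{\otimes n} \tag{C6}
$$

has norm at most $e^{-\|x\|_2^2/4}$.

Now let $x$ stay bounded, with $n\to\infty$ and $y_a\to1/3$. Typical outcomes have $\max_is_i=O(n^{1/3})$, so (C3) applies to every mode. Moreover, (C5) differs by $O(n^{-3/2})$ from $\prod_{a<b}(\mathbb I+z_{ab}(ab)/n)$. Both operators have norm $1+O(1/n)$, so their $n$-th tensor powers differ by $o(1)$. Hence (C6) differs by $o(1)$ from

$$
\prod_{a<b}\left[e^{-\frac32(|x_{ab}|^2+|x_{ba}|^2)-\frac12z_{ab}+\frac32\bar z_{ab}}\sum_{l=0}^n\frac{z_{ab}^l}{l!}\,(F_l)_{ab}\right]. \tag{C7}
$$

*Integration.* After integrating over the phases $\theta_a$, Lebesgue measure becomes

$$
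\pi^r\,n^{-r(r-1)}\prod_ay_a^{r-1}\,dy_a\;dx .
$$

The measure $(2n-1)D_n\,y^n(1-y)^{2n-2}dy$ is a Beta probability law that concentrates at $1/3$. Each measure $D_n\,y_a^{n+r-1}(1-y_a)^{2n-2r}dy_a$ on $|y_a-1/3|<\eta$ therefore concentrates at $1/3$, with mass asymptotic to $(3/4)^{r-1}/(2n)$. Together with the prefactor $(2n/\pi)^{r^2}$ of (A1), these constants give a factor $9/(4\pi^2)$ for each pair $a<b$.

By dominated convergence, we may integrate (C7) over all $x$. For $|\zeta|\le1$, the Gaussian integral for one pair is

$$
\frac9{4\pi^2}\int_{\mathbb C^2}e^{-\frac32(|x|^2+|x'|^2)+(\zeta-\frac12)xx'+\frac32\overline{xx'}}\,dx\,dx'
=\frac{9/4}{\frac94-\frac32(\zeta-\frac12)}=\frac34\sum_{l\ge0}2^{-l}\zeta^l .
$$

Comparing coefficients of $\zeta^l$, each pair contributes $J_{ab}$. This proves both limits in Theorem 3.

Finally, $\sum_\sigma V_\sigma J_{12}J_{13}J_{23}$ has norm at most $6\,(3/2)^3=81/4$. Three copies of a pure product state attain this value in the limit. ∎

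## Appendix D: Estimating expectation values

### 1. Removing the bias

**Lemma 6.** *The matrix $L$ of Equation (1) is invertible, and $\sup_n\sum_k|(L^{-1})_{nk}|<\infty$.*

*Proof.* Let $|\mathbf 0\rangle$ and $|\mathbf 1\rangle$ be the all-zero and all-one logical states of $k\ge1$ qubits. Their overlaps $f_l$ vanish for $l\ge1$, so

$$
c_k(\boldsymbol s)=c_0(\boldsymbol s)=\mathbb E_U\,|\langle\mathbf 0|U,\boldsymbol s\rangle|^2\,|\langle\mathbf 1|U,\boldsymbol s\rangle|^2 .
$$

Both factors are real-analytic on the connected group $\mathrm U(2k)$. Neither vanishes identically, because $\mathcal H_{2k}^k$ is irreducible. Thus $L_{kk}>0$, and $L$ is invertible.

Let $f\in\mathbb R^{n+1}$ and $g=Lf$. By Theorem 3 and $|G_k|/D_k\to1$,

$$
g_k-\tfrac12g_{k-1}=\tfrac34f_k+\tfrac38\sum_{l<k}2^{-l}f_l+e_k,\qquad|e_k|\le\epsilon_k\|f\|_\infty,
$$

where $\epsilon_k\to0$ does not depend on $n$ or $f$. Choose $k_0\ge1$ such that $\epsilon_k\le3/16$ for $k>k_0$. For such $k$,

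$$
|f_k|\le2\|g\|_\infty+\max\{|f_0|,|f_1|\}+\tfrac12\|f\|_\infty .
$$

Inverting the fixed leading block of $L$ gives $\max_{l\le k_0}|f_l|\le C_0\|g\|_\infty$ for a constant $C_0$. Hence $\|f\|_\infty\le(4+2C_0)\|g\|_\infty$. This bounds every absolute row sum of $L^{-1}$. ∎

### 2. Proof of Theorem 1

Given $k$ and $S$, the interferometer receives the state $\rho_S$, and $\operatorname{tr}(O\hat\rho)$ equals $\|\omega\|_1\operatorname{sgn}(\omega_k)\mathbf 1[\boldsymbol s\in G_k]\,p_{O_S}$. A uniform $l$-subset of a uniform $k$-subset is a uniform $l$-subset. Therefore

$$
\mathbb E_S\,\frac1{D_k}\sum_{\boldsymbol s\in G_k}\operatorname{tr}\big[M_2(\boldsymbol s)(\rho_S\otimes O_S)\big]=\sum_{l\le k}L_{kl}\,f_l(\rho,O).
$$

Averaging over $k$ gives $\mathbb E\operatorname{tr}(O\hat\rho)=\sum_{k,l}\omega_kL_{kl}f_l=f_n=\operatorname{tr}(\rho O)$. Since $O$ is arbitrary, $\mathbb E\hat\rho=\rho$.

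By Theorem 3, there is a constant $C_1\ge1$ with $\|M_3(\boldsymbol s)\|_\infty\le C_1$ for all $k$ and all $\boldsymbol s\in G_k$. Partial traces do not increase the trace norm. Given $k$ and $S$, the second moment is thus

$$
\frac{\|\omega\|_1^2}{D_k}\sum_{\boldsymbol s\in G_k}\operatorname{tr}\big[M_3(\boldsymbol s)(\rho_S\otimes O_S\otimes O_S)\big]\le C_1\|\omega\|_1^2\,\|O\|_1^2 .
$$

The same bound holds for $k=0$. Lemma 6 bounds $\|\omega\|_1$ uniformly in $n$. The sample complexity follows from the median-of-means estimator and a union bound [2]. ∎

### 3. Proof of Theorem 2

Write $f_l=f_l(\rho,\psi)\in[0,1]$ and $f_{-1}=0$. A uniform $l$-subset contains a given qubit with probability $l/n$, so

$$
f_l(\rho,\tilde\psi)=\Big(1-\frac ln\Big)f_l+\frac l{2n}f_{l-1}.
$$

Theorem 3 now gives

$$
\mathbb E\hat f=\sum_{l=0}^n\big(2^{-l}+2^{l-n}\big)\,\frac ln\,\big(f_l-\tfrac12f_{l-1}\big)+o(1).
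$$

The terms weighted by $2^{-l}$ sum to $O(1/n)$. In the other terms, replacing $l/n$ by $1$ costs $O(1/n)$, and the resulting sum telescopes to $f_n=\operatorname{tr}(\rho\psi)$.

Since $p_\psi$ and $p_{\tilde\psi}$ are nonnegative, $(p_\psi-p_{\tilde\psi})^2\le p_\psi^2+p_{\tilde\psi}^2$. Hence

$$
\mathbb E\hat f^2\le\tfrac{16}9\cdot2\cdot\tfrac{81}4+o(1)=72+o(1). \qquad∎
$$

## Appendix E: Lower bounds

We prove Theorem 4. For orthonormal $\alpha$ and $\beta$, let $\psi_\pm=(\alpha\pm\beta)/\sqrt2$. Estimating the fidelity with $\psi_+$ distinguishes these two inputs, so their full measurement records must have total variation distance at least $1/3$.

For one copy and rank-one effects $|e\rangle\langle e|$, that distance is at most

$$
\sum_e|\langle e|\alpha\rangle|\,|\langle e|\beta\rangle|. \tag{E1}
$$

For nonadaptive measurements, the distance between the full records is at most the sum of the single-copy distances, averaged over the settings.

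**Proof of (a).** Take $\alpha=|n,0,\dots,0\rangle$ and $\beta=|0,n,0,\dots,0\rangle$. By the multinomial theorem, (E1) equals $g(U)^n$, where $g(U)=\sum_i|U_{i1}||U_{i2}|\le1$.

The function $g$ has mean $\pi/4$ and is $\sqrt2$-Lipschitz in the Hilbert–Schmidt norm. On $\mathrm U(m)$, such a function exceeds its mean by a fixed amount with probability $e^{-\Omega(m)}$ [26]. Thus $\mathbb E\,g^n\le0.9^n+e^{-\Omega(n)}$. ∎

**Proof of (b).** Let $\alpha$ and $\beta$ be products of independent Haar-random qubit states, except that their first factors are taken orthogonal. Refining the POVM can only increase the distance, so we may assume $|e\rangle=\bigotimes_j|e_j\rangle$ across the blocks.

A Haar-random qubit $\gamma$ satisfies $\mathbb E|\langle v|\gamma\rangle|=\frac23\|v\|$ for every vector $v$. Consider a block of $n_j$ qubits that does not contain the first qubit. Apply this identity to one of its qubits, and Cauchy–Schwarz to the others, to obtain

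$$
\mathbb E\,|\langle e_j|\alpha_j\rangle|\,|\langle e_j|\beta_j\rangle|\le\tfrac89\,2^{-n_j}\|e_j\|^2 .
$$

For the block containing the first qubit, Cauchy–Schwarz gives the same bound without the factor $8/9$. Since $\sum_e\|e\|^2=2^n$, the mean of (E1) is at most $(8/9)^{b-1}$ for each copy. Some choice of $\alpha$ and $\beta$ therefore gives distance at most $N(8/9)^{b-1}$ on $N$ copies, and this must be at least $1/3$. ∎

**Proof of (c).** As in the lower bound of Ref. [16], we keep a single representation. All terms of (B1) are nonnegative. For $\lambda=(3n)$, the weight space of $\mathcal W_\lambda$ with $n$ photons in each copy is one-dimensional. The corresponding term is $\nu(\boldsymbol s)\nu(\boldsymbol s')/|\Phi_m^{3n}|$, where

$$
\nu(\boldsymbol s)=\frac{n!^3}{(3n)!}\prod_i\frac{(3s_i)!}{s_i!^3}\ge\Big(\frac29\Big)^n
$$

is the squared norm of the fully symmetric component of $|\boldsymbol s\rangle^{\otimes3}$. The inequality uses $6^k\le(3k)!/k!^3\le27^k$.

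The normalized moment is therefore at least $(4/81)^n\,|\Phi_m^n|^3/|\Phi_m^{3n}|$. For $m=10n$, Stirling's formula shows that this equals $e^{(c+o(1))n}$ with

$$
c=\log\tfrac43+33\log11-20\log10-13\log13>0.022 . \qquad∎
$$
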